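\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\KT}{\mathrm{d}_{\mathrm{KT}}}
\newcommand{\kopt}{k_{\mathrm{OPT}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\DKRA}{\textsc{Distinct KRA}\xspace}
\newcommand{\DOPT}{\textsc{Distinct OPT KRA}\xspace}
\newcommand{\DAPX}{\textsc{Distinct Approximate KRA}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Distinct Kemeny Rank Aggregation by Counting Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

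\begin{document}
\maketitle

\begin{abstract}
De, Mittal, Dey and Misra gave parameterized algorithms that compute a requested number of distinct optimal or near-optimal Kemeny rankings. Their parameters are the Kemeny score $k$, the number of candidates $m$, the average distance $d$ between votes, the maximum range $\rmax$, and the unanimity width $w$. We obtain all of these results from one short lemma. A prefix of a ranking is determined by a clique of undecided pairs, and a graph of small degeneracy has few cliques. For complete votes, we list $\ell$ rankings that respect unanimity and are within a factor $\lambda$ of optimal in time $\OO^*(2^t+\ell)$, where $t$ is any of $\sqrt{2k}$, $m$, $(\lambda+1)d$, $2\rmax$ and $w$. Two of the original bounds leave out the time needed to write the output, and we show that this term is necessary in both. The proof is self-contained, and the algorithm never computes a path decomposition.
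\end{abstract}

\section{Introduction}

The Kemeny rule combines several rankings of a set of candidates, called votes, into a ranking that has as few pairwise disagreements with the votes as possible~\cite{Kem59}. The number of disagreements is the \emph{Kemeny score}, and a ranking that minimizes it is a \emph{Kemeny ranking}. Finding one is $\mathsf{NP}$-hard~\cite{BTT89}, even for three votes~\cite{Mad26,Pet26}. The problem is fixed-parameter tractable in the score $k$, in the number $m$ of candidates, and in each of the following measures of disagreement~\cite{BFG09,AFOW20,AFL21}.

\begin{itemize}
\item \emph{Average distance $d$.} The mean number of pairs of candidates on which two voters disagree.
\item \emph{Maximum range $\rmax$.} The largest number of positions that one candidate spans across the votes.
\item \emph{Unanimity width $w$.} The pathwidth of the graph whose edges are the pairs of candidates on which the voters are not unanimous.
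\end{itemize}

The main result of De, Mittal, Dey and Misra~\cite{DMDM23}, stated in their Theorems~1--6 and Corollaries~1--3, is that these parameters remain useful when one asks for $r$ distinct rankings, either optimal or within a factor $\lambda$ of optimal. Their proof treats the parameters separately. It uses a search tree for $k$ and a table over subsets for $m$. For $d$ and $\rmax$ it extends a dynamic program of Betzler et al.~\cite{BFG09} and relies on Lemmas~6--10 of that paper. For $w$ it calls an approximation algorithm of Arrighi et al.~\cite{AFL21} to obtain a path decomposition consistent with the unanimity order, and then fills three tables along that decomposition.

\subsection{Our Contributions}

\paragraph*{One algorithm for all parameters.}
The rankings that extend a partial order are the source-to-sink paths of an acyclic digraph whose nodes are their prefixes. Each prefix is determined by a clique of the incomparability graph of the order. If that graph is $t$-degenerate, the digraph therefore has at most $1+m2^t$ nodes, and backtracking lists its short paths (Lemma~\ref{lem:main}). Each parameter then needs only a vertex ordering that bounds $t$. We order by degree for $k$, arbitrarily for $m$, by a vote for $d$ and $\rmax$, and by last bag for $w$. No external result is used.

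\paragraph*{Running times.}
Table~\ref{tab} compares the bounds. Votes are complete, output rankings respect unanimity, and $\ell\le r$ is the number of rankings output. Each of our bounds implies the corresponding bound of~\cite{DMDM23}. The two entries marked $\dagger$ have to be read as allowing time polynomial in $\ell$, since otherwise the output can be too long to write down (Remark~\ref{rem:output}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
Parameter & Rankings & Bound in~\cite{DMDM23} & Bound proved here\\ \hline
$k$ & optimal & $\OO^*(2^k)$ [Thm.~1] & $\OO^*(2^{\sqrt{2k}}+\ell)$, $\ell\le 2^k$ [Thm.~\ref{thm:k}]\\
$k$ & approximate & $\OO^*(2^{\lambda k})$ [Cor.~1] & $\OO^*(2^{\sqrt{2k}}+\ell)$, $\ell\le 2^k$ [Thm.~\ref{thm:k}]\\
$m$ & both & $\OO^*(2^m r^{\OO(1)})$ [Thm.~2, Cor.~2] & $\OO^*(2^m+\ell)$ [Thm.~\ref{thm:m}]\\
$d$ & optimal & $\OO^*(16^d)$ [Thm.~3] & $\OO^*(4^d+\ell)$, $\ell\le16^d$ [Cor.~\ref{cor:d}]\\
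$d$ & approximate & $\OO^*(16^{\lambda d})^\dagger$ [Thm.~6] & $\OO^*(2^{(\lambda+1)d}+\ell)$ [Thm.~\ref{thm:d}]\\
$\rmax$ & optimal & $\OO^*(32^{\rmax})^\dagger$ [Thm.~4] & $\OO^*(4^{\rmax}+\ell)$ [Thm.~\ref{thm:range}]\\
$w$ & both & $\OO^*(2^{\OO(w)}r)$ [Thm.~5, Cor.~3] & $\OO^*(2^w+\ell)$ [Thm.~\ref{thm:w}]\\ \hline
\end{tabular}
\caption{Running times for computing distinct rankings. Here $k$ is the optimal Kemeny score.}
\label{tab}
\end{table}

\subsection{Related Work}

The ingredients of Lemma~\ref{lem:main} are classical. Dynamic programming over the ideals of a partial order goes back to work on sequencing~\cite{HK62,SB78}, and describing an ideal by an antichain is standard. For the number of cliques in a degenerate graph, see Wood~\cite{Woo07}. Byers and Waterman~\cite{BW84} list near-shortest paths by backtracking with exact distances to the sink. Our contribution is to observe that this combination replaces all the separate arguments of~\cite{DMDM23}, together with the results they call on.

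Arrighi et al.~\cite{AFOW20,AFL21} developed the approach through consistent path decompositions and related width to the maximum range and to the score. Karpinski and Schudy~\cite{KS10} find one optimal ranking in time $\OO^*(2^{\OO(\sqrt d)})$, which is asymptotically faster than our bound in $d$. They use the fact that all good rankings are close to one reference ranking, and we borrow this idea in Theorem~\ref{thm:d}.

For $n$ votes, Simjour~\cite{Sim09} lists all optimal rankings in time $\OO^*(36^{k/n})$. Nishimura and Simjour~\cite{NS13} improve this to $\OO^*(4^{k/n})$ and bound the number of optimal rankings by $4^{k/n}$. Their results are stronger than our Lemma~\ref{lem:count} and Corollary~\ref{cor:d}, which we prove directly to keep the paper self-contained. That Kemeny rankings respect unanimity is also well known~\cite[Lemma~1]{BFG09}.

\section{Preliminaries}

Let $\Pi$ be a list of $n\ge1$ votes, each a complete ranking of a set $\CC$ of $m$ candidates. We write $\pos_\pi(c)$ for the position of $c$ in a ranking $\pi$, counted from the top, and $a\succ_\pi b$ if $\pi$ places $a$ above $b$. The Kendall-Tau distance $\KT(\pi,\sigma)$ counts the pairs on which $\pi$ and $\sigma$ disagree; it satisfies the triangle inequality. Let $\cost(a,b)$ be the number of votes that place $b$ above $a$, so that $\cost(a,b)+\cost(b,a)=n$ for $a\ne b$. The Kemeny score of $\pi$ is
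\begin{equation}\label{eq:score}
K(\pi)=\sum_{v\in\Pi}\KT(\pi,v)=\sum_{a\succ_\pi b}\cost(a,b),
\end{equation}
and $\kopt$ is its minimum over all rankings.

Partial orders are strict. A ranking $\pi$ \emph{extends} a partial order $P$ on $\CC$ if $a\succ_\pi b$ for all $(a,b)\in P$. The graph $G_P$ on $\CC$ joins two candidates when they are incomparable in $P$. The \emph{unanimity order} $\rho$ consists of the pairs $(a,b)$ such that every vote places $a$ above $b$. For a real number $t\ge0$, a graph is \emph{$t$-degenerate} if its vertices can be ordered so that each has at most $t$ later neighbours.

The parameter $d$ is the mean Kendall-Tau distance over all pairs of distinct voters, with $d=0$ if $n=1$. The parameter $\rmax$ is the maximum of $|\pos_u(c)-\pos_v(c)|+1$ over $c\in\CC$ and $u,v\in\Pi$. A \emph{path decomposition} of a graph is a sequence of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty interval. The parameter $w$ is the least integer for which $G_\rho$ has a path decomposition with bags of size at most $w+1$.

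\begin{definition}[Distinct Kemeny Ranking Aggregation]\label{def}
The input contains $\CC$, $\Pi$ and an integer $r\ge1$. A \emph{solution} is a ranking that extends $\rho$ and has score at most a threshold $B$. The task is to output $\ell=\min\{r,\text{number of solutions}\}$ distinct solutions. There are three problems:
\begin{itemize}
\item \DKRA, where $B$ is an integer $k$ given in the input;
\item \DAPX, where $B=\lambda\kopt$ for a rational $\lambda\ge1$ given in the input;
\item \DOPT, which is the case $\lambda=1$.
\end{itemize}
\end{definition}

Remark~\ref{rem:conv} covers the other possible readings of the definitions in~\cite{DMDM23}. The notation $\OO^*(\cdot)$ suppresses a factor polynomial in the input length, with $r$ written in binary.

\section{Algorithms for \textsc{Distinct Kemeny Ranking Aggregation}}

We first check that the solutions of \DOPT are exactly the Kemeny rankings.

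\begin{observation}\label{obs}
If $(a,b)\in\rho$ and $b\succ_\pi a$, then exchanging $a$ and $b$ in $\pi$ lowers the score. Hence every Kemeny ranking extends $\rho$.
\end{observation}

\begin{proof}
The contribution of $\{a,b\}$ to~\eqref{eq:score} drops from $n$ to $0$. For each $c$ between them, $\cost(b,c)+\cost(c,a)$ becomes $\cost(a,c)+\cost(c,b)$. Every vote has $a$ above $b$, so $\cost(a,c)\le\cost(b,c)$ and $\cost(c,b)\le\cost(c,a)$. No other pair changes.
\end{proof}

The next lemma is the algorithm that we use for every parameter.

\begin{lemma}\label{lem:main}
Suppose that we are given an instance of one of the three problems and a partial order $P\supseteq\rho$ that every solution extends. If $G_P$ is $t$-degenerate, then the instance can be solved in time $\OO^*(2^t+\ell)$. The algorithm needs neither $t$ nor the vertex ordering.
\end{lemma}

\begin{proof}
Call $S\subseteq\CC$ an \emph{ideal} if $b\in S$ and $(a,b)\in P$ imply $a\in S$. Call $a\in S$ \emph{last} in $S$ if no $b\in S$ has $(a,b)\in P$. An ideal consists of its last elements and their predecessors in $P$, so its last elements determine it. They are pairwise incomparable, so they form a clique of $G_P$. A nonempty clique consists of its earliest vertex and some of that vertex's at most $t$ later neighbours. Hence there are at most $1+m2^t$ ideals.

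Whenever $S$ and $S\cup\{c\}$ are ideals with $c\notin S$, draw an arc from $S$ to $S\cup\{c\}$ of length $\sum_{a\in S}\cost(a,c)$. A ranking extends $P$ exactly when all its prefixes are ideals. Thus the extensions of $P$ correspond bijectively to the paths from $\emptyset$ to $\CC$, and by~\eqref{eq:score} score equals length. The solutions correspond to the paths of length at most $B$.

Deleting a last element from an ideal leaves an ideal, so a search from $\emptyset$ builds the whole digraph. In order of decreasing $|S|$, compute the distance $h(S)$ from each ideal $S$ to $\CC$. Out-degrees are at most $m$, so these steps take time $\OO^*(2^t)$. In \DOPT and \DAPX every Kemeny ranking is a solution, so $\kopt=h(\emptyset)$. Thus $B$ is now known in all three problems.

Finally, explore the paths from $\emptyset$ depth first, keeping a path of length $x$ that ends at $S$ only if $x+h(S)\le B$. Output each kept path that reaches $\CC$, and stop after $r$ outputs. A path passes the test exactly when it can be completed to a solution. So the search outputs $\ell$ distinct solutions, and every path it keeps is a prefix of one of them. It therefore keeps at most $(m+1)\ell$ paths, and it spends polynomial time on each.
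\end{proof}

It remains to bound the degeneracy. We apply Lemma~\ref{lem:main} with $P=\rho$ everywhere except in Theorem~\ref{thm:d}. We begin with the score.

\begin{theorem}\label{thm:k}
All three problems can be solved in time $\OO^*(2^{\sqrt{2\kopt}}+\ell)$, and $\ell\le2^{\kopt}$. In particular, they can be solved in time $\OO^*(2^{\kopt})$. For \DKRA, the same holds with the target $k\ge0$ in place of $\kopt$.
\end{theorem}

\begin{proof}
Let $G_\rho$ have $e$ edges. Each adds at least $1$ to the score of every ranking, so $e\le\kopt$. If a target $k<e$ is given, there is no solution and we stop. Order the vertices by nondecreasing degree. If a vertex has $j$ later neighbours, each of them has degree at least $j$, so $j^2\le2e$. Thus $G_\rho$ is $\sqrt{2e}$-degenerate. A solution is determined by how it orients the edges of $G_\rho$, so $\ell\le2^e$.
\end{proof}

The number of candidates is immediate.

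\begin{theorem}\label{thm:m}
All three problems can be solved in time $\OO^*(2^m+\ell)$. As $\ell\le m!$, they are fixed-parameter tractable in $m$.
\end{theorem}

\begin{proof}
Every graph on $m$ vertices is $m$-degenerate.
\end{proof}

For the average distance, we add to $\rho$ the pairs that lie far apart in the best vote.

\begin{theorem}\label{thm:d}
\DAPX can be solved in time $\OO^*(2^{(\lambda+1)d}+\ell)$, and \DOPT in time $\OO^*(4^d+\ell)$.
\end{theorem}

\begin{proof}
Let $\sigma$ be a vote of least score and put $t=(\lambda+1)d$. The scores of the $n$ votes sum to $n(n-1)d$, so
\begin{equation}\label{eq:nd}
\kopt\le K(\sigma)\le nd .
\end{equation}
Let $\pi$ be a solution. Summing the triangle inequality over the votes gives $n\,\KT(\pi,\sigma)\le K(\pi)+K(\sigma)\le nt$.

Suppose that $b$ lies $j\ge1$ positions below $a$ in $\sigma$, but $b\succ_\pi a$. For each of the $j-1$ candidates $c$ between them in $\sigma$, the ranking $\pi$ also reverses $\{a,c\}$ or $\{c,b\}$. Hence $j\le\KT(\pi,\sigma)\le t$.

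Let $P$ be the transitive closure of $\rho\cup\{(a,b):\pos_\sigma(b)-\pos_\sigma(a)>t\}$. It is a partial order because it is contained in $\succ_\sigma$, and we have just shown that every solution extends it. Ordering the vertices by $\sigma$ shows that $G_P$ is $t$-degenerate.
\end{proof}

For the maximum range, any vote supplies the ordering.

\begin{theorem}\label{thm:range}
All three problems can be solved in time $\OO^*(4^{\rmax}+\ell)$.
\end{theorem}

\begin{proof}
Order the vertices of $G_\rho$ by a vote $\sigma$. If $b$ is a later neighbour of $a$, then some vote $v$ has $b$ above $a$, and
\[
\pos_\sigma(b)<\pos_v(b)+\rmax<\pos_v(a)+\rmax<\pos_\sigma(a)+2\rmax .
\]
Thus $G_\rho$ is $2\rmax$-degenerate.
\end{proof}

For the unanimity width, the decomposition appears only in the analysis, and it need not be consistent with $\rho$.

\begin{theorem}\label{thm:w}
All three problems can be solved in time $\OO^*(2^w+\ell)$.
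\end{theorem}

\begin{proof}
Take a path decomposition of $G_\rho$ with bags of size at most $w+1$, and order the vertices by the last bag that contains them, breaking ties arbitrarily. Let $X$ be the last bag containing $a$. A later neighbour of $a$ occurs in a bag at or before $X$, since it shares a bag with $a$. It also occurs in a bag at or after $X$, so it lies in $X$. Thus $G_\rho$ is $w$-degenerate.
\end{proof}

Theorem~3 of~\cite{DMDM23} states a bound in $d$ that does not involve $r$. To recover it in that form, we bound the number of Kemeny rankings.

\begin{lemma}\label{lem:count}
There are at most $16^{\kopt/n}$ Kemeny rankings.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=1$ being clear. Let $c_1,\dots,c_q$ be the candidates that come first in some Kemeny ranking. Put $x_j=\sum_{b\ne c_j}\cost(c_j,b)$, and number them so that $x_1\le\dots\le x_q$. A Kemeny ranking that starts with $c_j$ continues with a Kemeny ranking of the votes restricted to $\CC\setminus\{c_j\}$, whose score is $\kopt-x_j$. By induction, it suffices to show that $\sum_j16^{-x_j/n}\le1$.

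This is clear if $q=1$. Otherwise each $c_j$ has an immediate predecessor $b$ in some Kemeny ranking. Exchanging the two cannot lower the score, so $x_j\ge\cost(c_j,b)\ge n/2$. Also, each pair among $c_1,\dots,c_j$ contributes $n$ to $x_1+\dots+x_j\le jx_j$, so $x_j\ge n(j-1)/2$. Averaging the two bounds gives $x_j\ge nj/4$. The sum is therefore at most $\sum_{j\ge1}2^{-j}=1$.
\end{proof}

\begin{corollary}\label{cor:d}
For \DOPT we have $\ell\le16^d$, so the problem can be solved in time $\OO^*(16^d)$ for every $r$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:count}, inequality~\eqref{eq:nd} and Theorem~\ref{thm:d}.
\end{proof}

We close the section with two remarks on the statements in~\cite{DMDM23}. The proofs above do not depend on them.

\begin{remark}[The output term]\label{rem:output}
The two bounds marked $\dagger$ in Table~\ref{tab} cannot be independent of $\ell$. For even $m$, two votes that differ by $m/2$ disjoint adjacent exchanges have $\rmax=2$ and $2^{m/2}$ Kemeny rankings.

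For the approximate problem, let $m\ge2$ and $n=m(m-1)$, and take $n-1$ copies of a ranking $\sigma$ and one copy of its reverse. Then $\rho$ is empty and $d=1$. A ranking at distance $j$ from $\sigma$ has score $n/2+(n-2)j$, so $\kopt=n/2$. For $\lambda=2j+1$, disjoint adjacent exchanges in $\sigma$ give at least $\binom{\lfloor m/2\rfloor}{j}$ solutions. As $j$ is arbitrary, no function of $\lambda$ and $d$ times a fixed polynomial in the input length bounds the size of the output.
\end{remark}

\begin{remark}[Conventions]\label{rem:conv}
Definitions~2 and~3 of~\cite{DMDM23} require the output rankings to extend $\rho$, but define $\ell$ by counting all rankings of score at most $B$. These requirements can conflict, for instance with one vote, two candidates, $k=1$ and $r=2$. Definition~\ref{def} keeps the first of them.

If one instead admits all rankings of score at most $B$, every bound above of the form $\OO^*(2^t+\ell)$ still holds with the new value of $\ell$. Run our algorithm first. If it returns fewer than $r$ rankings, start a graph search from all of them, in which a step exchanges two candidates and keeps the score at most $B$. Stop once $r$ rankings are known. By repeated use of Observation~\ref{obs}, every ranking of score at most $B$ is reachable, and the search takes polynomial time per ranking found.

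Definition~3 of~\cite{DMDM23} also mentions partial votes, although the score is defined there for complete votes. If the score of partial votes is defined by the last expression in~\eqref{eq:score}, then Theorems~\ref{thm:m} and~\ref{thm:w} hold for \DKRA with the same proofs. No bound $\OO^*(2^k)$ is possible in that setting, since empty votes give $m!$ solutions of score $0$.
\end{remark}

\section{Concluding Remarks and Future Work}

All five parameters make it possible to list Kemeny rankings for the same reason: each bounds the degeneracy of a graph of undecided pairs. Once the distances in Lemma~\ref{lem:main} are known, each further ranking costs polynomial time.

We have preferred short estimates to sharp ones. It would be interesting to obtain the subexponential dependence on $d$ of~\cite{KS10} from an equally short degeneracy bound. A second question is whether counting cliques also simplifies the algorithm of~\cite{AFL21} for diverse sets of rankings.

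\end{document}
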